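# A Regret Analysis of Correlation in Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** In repeated bilateral trade, a broker posts one price to a seller and a buyer and observes who accepts it. Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi (2021) showed that, under bounded densities, the minimax regret is of order $T^{2/3}$ when the two valuations are independent and of order $T$ when they may be arbitrarily correlated.

We ask what lies between these extremes. We keep the marginal distributions unknown and vary what the broker knows about the copula that links them. We obtain the following rates:

- $\widetilde\Theta(T^{2/3})$ for every known copula, except for perfect negative dependence, where the regret is $O(\log T)$;
- $\widetilde\Theta\big(T^{\max\{2/3,\,(1+\rho)/2\}}\big)$ for a Gaussian copula with unknown correlation $\rho$, so that there is a phase transition at $\rho=1/3$;
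- $\widetilde\Theta\big(T^{\max\{2/3,\,1-1/\kappa\}}\big)$ for every regular one-parameter family, where $\kappa$ measures how rarely both agents refuse the same price;
- $\Theta(T)$ if the valuations are only known to be affiliated.

## 1 Introduction

A seller and a buyer who value the same good will usually have correlated valuations, since both care about its quality. The learning theory of posted prices says little about this case.

In the model of Cesa-Bianchi et al. [1, 2], a new pair arrives in each round with valuations $(S_t,B_t)$ drawn from a fixed unknown distribution. The learner posts a single price and sees which agents accept. The goal is to collect almost as much gain from trade as the best fixed price. For independent valuations with bounded densities, the Scouting Bandits algorithm of [1] has regret $\widetilde O(T^{2/3})$. Without independence, two distributions can produce identical feedback and have different optimal prices, so the regret is linear.

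This leaves a natural question: *how much does a given amount of correlation cost?*

Suppose, for example, that each agent receives a normal signal made of a common quality and a private taste, and that each valuation is an unknown increasing function of the agent's signal. This is the Gaussian copula model. The correlation $\rho$ of the signals is identifiable whenever the two distributions overlap, so the impossibility proof of [1] does not apply. One might expect a single extra parameter to leave the rate unchanged. We show that it does so exactly when $\rho\le 1/3$. Beyond that point, the regret exponent takes every value between $2/3$ and $1$.

### 1.1 Overview of the Results

Table 1 summarizes the rates.

| What is known about the copula | Refusal order $\kappa$ | Regret | Theorems |
|---|---|---|---|
| Known, not countermonotone | | $T^{2/3}$ | 3.1, 3.2 |
| Countermonotone | | $O(\log T)$ | 3.3 |
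| Gaussian, unknown $\rho$ | $2/(1-\rho)$ | $T^{\max\{2/3,\,(1+\rho)/2\}}$ | 4.1, 4.2 |
| Clayton, unknown $\theta$ | $\theta+2$ | $T^{\max\{2/3,\,(\theta+1)/(\theta+2)\}}$ | 4.1, 4.2 |
| Gumbel, unknown $\theta$ | $\theta+1$ | $T^{\max\{2/3,\,\theta/(\theta+1)\}}$ | 4.1, 4.2 |
| Affiliated | | $T$ | 5.1 |

*Table 1. Rates up to logarithmic factors. An unknown parameter ranges over a compact interval. Its rate is attained at the true value without knowing that value, and the minimax rate is the one at the right endpoint.*

More precisely, we give:

- Algorithm 1 (Multilevel Scouting), which extends the guarantee of [1] from the independence copula to every known copula, including singular ones;
- Algorithm 2 (Clearing-Price Scouting), which adapts to the unknown parameter of any regular family;
- matching lower bounds. For an unknown parameter, they hold locally at every parameter value, and even if the learner is told both marginals.

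Thus the extra regret comes from not knowing the dependence. Correlation that is known never raises the exponent.

### 1.2 Technical Challenges

**Known copula.** Under independence, the integral terms of the gain from trade are linear in the marginal distribution functions. One bit observed at a random price then estimates them without bias. With any other copula these terms can be nonlinear and nonsmooth, and estimating the distribution functions on a grid gives only $T^{3/4}$. We instead repeat random prices for $1,2,4,\dots$ rounds and combine the results in a telescoping sum.

**Unknown parameter.** The copula shows up only in the joint law of the two bits. Consider the *clearing price*, at which the two agents refuse with the same probability $\delta$, and suppose $\delta$ is small. Posting this price costs $O(\delta)$ per round. Both agents refuse with probability about $\delta^\kappa$, so $n$ rounds determine the parameter to accuracy $(n\delta^\kappa)^{-1/2}$.

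The key point is that an error in the parameter changes the efficiency loss of every price *multiplicatively*. The total cost is therefore about $\delta n+\delta T(n\delta^{\kappa})^{-1/2}$. For $\kappa\le3$, the hardest markets have constant $\delta$. For $\kappa>3$, they have $\delta=T^{-1/\kappa}$.

**Lower bound techniques.** All our lower bounds use one construction, in which the learner must give up either a group of reluctant sellers or a group of reluctant buyers. The right choice depends on how high the valuations of the reluctant sellers' partners are. A price that tests these partners is accepted by every seller, so it does not reveal which sellers were reluctant.

### 1.3 Further Related Work

The closest work is [1] and its journal version [2]. We use their decomposition of the gain from trade, their separation of a scouting phase from a bandit phase, and their revealing-action approach to lower bounds.

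Later work handles correlation by giving the broker more power. Two prices allow regret $\widetilde O(T^{3/4})$ under a bounded joint density [2, 3]. Global budget balance allows the same rate without a density bound [4], and this is tight [5]. Lunghi et al. [6] interpolate between stochastic and adversarial markets in that model. Recent work on single-price, two-bit learning with fairness objectives still assumes independence, because of the linear lower bound [7, 8]. To our knowledge, no sublinear regret bound was known for gain from trade with a single price and two-bit feedback under any of the copula models in Table 1, other than independence.

Several of our tools come from other areas. The telescoping estimator is an instance of multilevel Monte Carlo for nested expectations [9]. Our refusal order is the tail order of Ledford and Tawn [10] and Hua and Joe [11], taken at a discordant corner of the copula. Estimating a correlation from a $2\times2$ table goes back to Pearson [12]. The clearing price was used for approximation guarantees by Colini-Baldeschi et al. [13].

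Finally, finite partial monitoring games have only the regret exponents $0$, $1/2$, $2/3$ and $1$ [14]. Lattimore [15] constructed infinite games with every exponent in $[1/2,1]$. Here a continuum of exponents arises in a standard economic model.

## 2 The Learning Protocol

The pairs $(S_t,B_t)\in[0,1]^2$ are i.i.d. copies of a pair $(S,B)$. In round $t$, the learner posts $P_t\in[0,1]$ and observes $\mathbb I\{S_t\le P_t\}$ and $\mathbb I\{P_t\le B_t\}$. The expected gain from trade and the regret are
$$g(p):=\mathbb E\big[(B-S)\,\mathbb I\{S\le p\le B\}\big],\qquad R_T:=T\max_p g(p)-\mathbb E\sum_{t=1}^T g(P_t).$$

We assume that $S$ and $B$ each have a density bounded by a known $M\ge1$. We write $L:=\ln T$ and take $T\ge3$. In the upper bounds we assume $M\le T$, since they are otherwise trivial (Theorem 3.3 does not need this). Algorithms halt when the horizon is reached.

### 2.1 Feedback

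The seller refuses $p$ with probability $u(p):=\mathbb P[S>p]$, and the buyer refuses it with probability $v(p):=\mathbb P[B<p]$. The *ranks* $U:=u(S)$ and $V:=v(B)$ are uniform on $[0,1]$. Almost surely, the seller refuses if and only if $U<u(p)$, and the buyer refuses if and only if $V<v(p)$.

The *copula* $C$ of $(S,B)$ is the distribution function of $(1-U,V)$. Any copula can be combined with any marginals, and together they determine the law of $(S,B)$. Put
$$D(u,v):=\mathbb P[U<u,V<v]=v-C(1-u,v),\qquad Q(u,v):=\mathbb P[U\ge u,V\ge v].$$

The law of the feedback at $p$ is called its *table*. With $u=u(p)$ and $v=v(p)$, it is:

| | Buyer refuses | Buyer accepts |
|---|---|---|
| **Seller refuses** | $D(u,v)$ | $u-D(u,v)$ |
| **Seller accepts** | $v-D(u,v)$ | $Q(u,v)=1-u-v+D(u,v)$ |

Changing only the copula moves all four entries by the same absolute amount.

We also use the efficiency loss $\ell(p):=\mathbb E[(B-S)^+]-g(p)\ge0$.

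**Lemma 2.1.** *The function $g$ is $M$-Lipschitz, and*
$$\ell(p)\le\mathbb P[\text{exactly one agent refuses }p]\le\min\{u(p)+v(p),\ 2-u(p)-v(p)\}.$$

*Proof.* For $p<p'$, we have $-\mathbb P[p\le B<p']\le g(p')-g(p)\le\mathbb P[p<S\le p']$. For the second claim, nothing is lost if both agents accept. Nothing is lost if both refuse either, because then $B<S$. The remaining event requires at least one refusal and at least one acceptance. ∎

### 2.2 Environment

We study three settings, with unknown marginals in each.

**Known copula.** The learner is given $C$. Independence is the case $C(x,y)=xy$. The copula is *countermonotone* if $U=V$ almost surely.

**Affiliated valuations.** The learner knows only that $C$ has a log-supermodular density.

**Unknown parameter.** The learner knows that $C$ belongs to a family that is regular in the following sense.

**Definition 1.** Let $\Theta$ be a compact interval of positive length, and let $(C_\theta)_{\theta\in\Theta}$ be copulas with $C_\theta(x,y)=C_\theta(y,x)$. Let $\kappa:\Theta\to(1,\infty)$ be continuous. The family is *regular with refusal order* $\kappa$ if there is $A\ge1$ such that the following hold for all $\theta,\theta'\in\Theta$ and $\delta\in(0,1/2]$, where $\Lambda(\delta):=A\,(\ln(e/\delta))^A$.

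- **(R1)** $C_\theta$ has a positive density $c_\theta(x,y)$ on $(0,1)^2$, continuously differentiable in $(\theta,x,y)$. On $[\delta,1-\delta]^2$, the derivatives of $\ln c_\theta$ with respect to $\theta$, $\operatorname{logit}x$ and $\operatorname{logit}y$ are at most $\Lambda(\delta)$ in absolute value.
- **(R2)** For all $u,v\in[\delta/2,3\delta/2]$,
$$\frac{\delta^{\kappa(\theta)}}{\Lambda(\delta)}\le D_\theta(u,v)\le\Lambda(\delta)\,\delta^{\kappa(\theta)},\qquad -\partial_\theta D_\theta(u,v)\ge\frac{\delta^{\kappa(\theta)}}{\Lambda(\delta)}.$$
- **(R3)** $\max_v|D_\theta(\delta,v)-D_{\theta'}(\delta,v)|\ge\delta\,|\theta-\theta'|/\Lambda(\delta)$.

Here $\operatorname{logit}x=\ln\frac{x}{1-x}$. Condition (R2) says how rare double refusals are, and that they carry information about $\theta$. Condition (R3) says that $\theta$ affects which buyers a reluctant seller meets. It is used only in the lower bound. Appendix A verifies all three conditions for the families in Table 1.

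## 3 Known-Copula Setting

We start from the identity of [2, Lemma 1],
$$(b-s)\,\mathbb I\{s\le p\le b\}=\int_0^p\mathbb I\{s\le\lambda,\ p\le b\}\,d\lambda+\int_p^1\mathbb I\{s\le p,\ \lambda\le b\}\,d\lambda .$$

For $z=(p,a,b)\in[0,1]^3$, define
$$\psi_z(\lambda,u,v):=\begin{cases}Q(u,b)&\text{if }\lambda\le p,\\ Q(a,v)&\text{if }\lambda>p,\end{cases}\qquad \Psi(z):=\int_0^1\psi_z\big(\lambda,u(\lambda),v(\lambda)\big)\,d\lambda .$$

The function $Q$ is $1$-Lipschitz in each variable. Taking expectations in the identity therefore gives
$$g(p)=\Psi\big(p,u(p),v(p)\big),\qquad |\Psi(p,a,b)-\Psi(p,a',b')|\le\max\{|a-a'|,|b-b'|\}.\tag{1}$$

### 3.1 Multilevel Scouting (MS)

A *probe of level $j$* draws a uniform price $\lambda\in[0,1]$ and posts it $2^j$ times. Let $(\hat u,\hat v)$ be the refusal frequencies over all these rounds, and $(\hat u',\hat v')$ those over the first half. The probe returns the function
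$$\xi(z):=\psi_z(\lambda,\hat u,\hat v)-\psi_z(\lambda,\hat u',\hat v'),$$
where the second term is omitted if $j=0$.

> **Algorithm 1: Multilevel Scouting.** *Input:* a copula, $M$, $T$.
>
> 1. Let $N=2^J$ be the least power of two with $N\ge T^{2/3}$. Let $K:=\lceil M^{2/3}T^{1/3}\rceil$ and $q_k:=k/K$ for $k=1,\dots,K$.
> 2. For each $j=0,\dots,J$, run $N2^{-j}$ probes of level $j$ and average their outputs. Let $\widehat\Psi$ be the sum of these $J+1$ averages.
> 3. Post each $q_k$ once. From then on, post a price $q_k$ maximizing $\widehat\Psi(q_k,\hat u_k,\hat v_k)+\sqrt{2L/n_k}$. Here $n_k$ counts the previous posts of $q_k$ in this step, and $\hat u_k,\hat v_k$ are their refusal frequencies.

We state the guarantee so that it also covers a wrong input copula, as Section 4 requires.

**Theorem 3.1.** *Run MS with any input copula. Let $g'$ be the expected gain from trade under the true marginals and the input copula. Whatever the true copula is, for all $T'\le T$,*
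$$\mathbb E\sum_{t=1}^{T'}\big(\max g'-g'(P_t)\big)=O\big(M^{1/3}T^{2/3}\ln T\big),$$
*with an absolute constant. In particular, this bounds the regret when the copula is known.*

In the rest of this subsection, $Q$ and $\Psi$ are defined from the input copula, so that (1) holds for $g'$.

**Lemma 3.1.** *With probability at least $1-1/T$, we have $|\widehat\Psi(q_k,a,b)-\Psi(q_k,a,b)|\le\varepsilon_0$ for all $k$ and all $a,b\in[0,1]$, where $\varepsilon_0=O(LT^{-1/3})$.*

*Proof.* Fix $z$. The first half of a probe of level $j$ is distributed as a whole probe of level $j-1$, so the expectations telescope. Hence $\mathbb E\widehat\Psi(z)=\mathbb E\,\psi_z(\lambda,\hat u,\hat v)$, with frequencies taken over $N$ rounds. This is within $1/(2\sqrt N)$ of $\Psi(z)$.

Consider a probe of level $j\ge1$ and condition on $\lambda$. Then $|\xi(z)|\le|\hat u-\hat u'|$ if $\lambda\le p$, and $|\xi(z)|\le|\hat v-\hat v'|$ otherwise. Each of these differences has mean zero and is a sum of $2^j$ independent terms of range $2^{-j}$. Hoeffding's inequality gives
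$$\mathbb P[|\xi(z)|>s]\le2\exp(-2^{j+1}s^2).$$

Thus $\xi(z)-\mathbb E\xi(z)$ is sub-Gaussian with variance proxy $O(2^{-j})$. This also holds for $j=0$, by boundedness. The probes are independent, so each level's average has proxy $O(1/N)$, and $\widehat\Psi(z)$ has proxy $O(L/N)$.

Take a union bound over all $k$ and all $a,b$ that are multiples of $1/T$. The resulting deviation is $O(L/\sqrt N)$. It extends to all $a,b$, because $\Psi$ and $\widehat\Psi$ are $O(L)$-Lipschitz in $(a,b)$. ∎

*Proof of Theorem 3.1.* Step 2 lasts $(J+1)N=O(LT^{2/3})$ rounds. Step 3 follows the usual upper-confidence analysis.

By Hoeffding's inequality, with probability at least $1-4/T^2$, all frequencies $\hat u_k,\hat v_k$ are always within $\sqrt{2L/n_k}$ of their means. On this event and that of Lemma 3.1, equation (1) places the index of $q_k$ in
$$\big[\,g'(q_k)-\varepsilon_0,\ \ g'(q_k)+\varepsilon_0+2\sqrt{2L/n_k}\,\big].$$

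By Lemma 2.1, the posted price is then suboptimal for $g'$ by at most $M/K+2\varepsilon_0+2\sqrt{2L/n_k}$. Summing over the rounds gives
$$O\big(LT^{2/3}+K+MT/K+\sqrt{KTL}\big)=O\big(M^{1/3}T^{2/3}L\big).\qquad∎$$

### 3.2 $T^{2/3}$ Lower Bound (Known Copula)

We first describe the instances used in all our lower bounds. Let $\gamma:=1/12$. Fix a copula and a level $\delta\in(0,1)$ such that
$$m:=\delta-D(\delta,\delta)=\mathbb P[U<\delta\le V]=\mathbb P[V<\delta\le U]>0 .$$

Choose a location $r\in[1/4,1/2]$ and a function $b:[\delta,1]\to[3/4,1]$ with $b(v)-\gamma v$ nondecreasing. The associated *two-peak instance* is
$$S=\gamma(1-U)+(r+\gamma)\,\mathbb I\{U<\delta\},\qquad B=\begin{cases}r+\gamma V&\text{if }V<\delta,\\ b(V)&\text{if }V\ge\delta.\end{cases}$$

It has the given copula, and its marginal densities are at most $12$. Call an agent *reluctant* if their rank is below $\delta$, and *ordinary* otherwise. From left to right, the four groups lie in the following intervals.

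| Ordinary sellers | Reluctant buyers | Reluctant sellers | Ordinary buyers |
|---|---|---|---|
| $[0,\gamma]$ | $[r,r+\gamma]$ | $[r+\gamma,r+2\gamma]$ | $[3/4,1]$ |

Call a price *low* if it is at most $r+\gamma$, and *high* otherwise. At a low price only pairs with $U\ge\delta$ can trade, and at $r$ they all do. At a high price only pairs with $V\ge\delta$ can trade, and at $r+2\gamma$ they all do. Each of these trades gains at least $\gamma$. Hence
$$\begin{aligned}g(r)-g(p)&\ge\gamma\,\mathbb P[U\ge\delta,\text{ no trade at }p]&&\text{for low }p,\\ g(r+2\gamma)-g(p)&\ge\gamma\,\mathbb P[V\ge\delta,\text{ no trade at }p]&&\text{for high }p.\end{aligned}\tag{2}$$

The two peaks differ only on pairs with exactly one reluctant agent. Substituting the definitions gives
$$g(r+2\gamma)-g(r)=2m\,(r^\star-r),\tag{3}$$
where
$$r^\star:=\tfrac12\,\mathbb E\big[b(V)-\gamma(2-U)\mid U<\delta\le V\big]+\tfrac\gamma2\,\mathbb E\big[1-U-V\mid V<\delta\le U\big].$$
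Note that $r^\star$ lies in $[1/4,1/2]$ and does not depend on $r$.

Two such instances with the same $r$ are *$\Gamma$-opposed* if (3) is at least $\Gamma$ in one and at most $-\Gamma$ in the other. Every low price then costs at least $\Gamma$ in one instance, and every high price does so in the other.

Fix a strategy. Let $R^0_T,R^1_T$ be its regrets, and let $\mathrm{TV}$ be the total variation distance between the laws of its histories in the two instances. The expected numbers of high prices differ by at most $T\cdot\mathrm{TV}$, so
$$R_T^0+R_T^1\ge\Gamma\,T\,(1-\mathrm{TV}).\tag{4}$$

**Theorem 3.2.** *Let $M\ge12$. For every known copula other than the countermonotone one, the minimax regret is $\Omega(T^{2/3})$, with a constant depending on the copula.*

*Proof.* Since $\mathbb P[U\ne V]>0$, some $\delta$ has $m>0$. Choose $\delta<v_1<v_2<1$ with $\mathbb P[U<\delta,\ v_1<V<v_2]>0$. Put
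$$w(v):=(\min\{v-v_1,v_2-v\})^+,\qquad \bar b(v):=\tfrac34+\tfrac v6,\qquad \varepsilon:=T^{-1/3}/12.$$

Let instances $0$ and $1$ use $b=\bar b-\varepsilon w$ and $b=\bar b+\varepsilon w$. In both, let $r$ be the value of $r^\star$ for $\bar b$. By (3), they are $\Gamma$-opposed with $\Gamma=\varepsilon\,\mathbb E[w(V)\mathbb I\{U<\delta\}]=\Omega(\varepsilon)$.

The tables differ only at prices $p\in(\bar b(v_1),\bar b(v_2))$. At such a price the seller always accepts. The two values of $v(p)$ lie in $[v_1,v_2]$ and differ by at most $12\varepsilon$, so the tables have Kullback–Leibler divergence $O(\varepsilon^2)$. By (2), such a price costs at least $\gamma(v_1-\delta)$.

The chain rule and Pinsker's inequality now give $\mathrm{TV}^2=O(\varepsilon^2R^0_T)$. So either $R_T^0=\Omega(\varepsilon^{-2})$, or $\mathrm{TV}\le1/2$ and (4) gives regret $\Omega(\varepsilon T)$. ∎

### 3.3 The Countermonotone Exception

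The function $u-v$ is nonincreasing and $2M$-Lipschitz, and it goes from $1$ to $-1$. We call its zeros *clearing prices*.

**Theorem 3.3.** *For the countermonotone copula, some strategy has $R_T\le\lceil\log_2(MT)\rceil+1$.*

*Proof.* Maintain an interval containing a clearing price, initially $[0,1]$, and post its midpoint $p$. Since $U=V$, exactly one agent refuses with probability $|u(p)-v(p)|$. The identity of that agent reveals the sign of $u(p)-v(p)$, and we then halve the interval.

After $\lceil\log_2(MT)\rceil$ halvings, a single refusal has probability at most $1/T$. By Lemma 2.1, the regret is at most the expected number of single refusals. ∎

## 4 Unknown-Parameter Setting

Fix a regular family. In this section, constants and powers of logarithms may depend on the family, and we assume that $T$ exceeds a constant depending on it. Put
$$\Lambda:=\Lambda(T^{-4})+1 .$$
Then $L\le\Lambda=O(L^A)$, and $\Lambda(\delta)\le\Lambda$ for all $\delta\ge T^{-4}$.

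Both bounds use the fact that small changes of the parameter act multiplicatively, even on rare events.

**Lemma 4.1 (Stability).** *Let $Z:=(\operatorname{logit}U,\operatorname{logit}V)$. For every measurable $h:\mathbb R^2\to[0,1]$, all $\theta,\theta'\in\Theta$ and all $w\in[-1,1]^2$,*
$$\mathbb E_{\theta'}\,h(Z+w)\le e^{\Lambda(|\theta-\theta'|+\|w\|_1)}\,\mathbb E_\theta\, h(Z)+4T^{-3}.$$

*Proof.* The density of $Z$ is $f_\theta=c_\theta(1-u,v)\,u(1-u)\,v(1-v)$. By (R1), the derivatives of $\ln f_\theta(z)$ in $\theta$, $z_1$ and $z_2$ are bounded by $\Lambda$ when $u,v\in[T^{-4},1-T^{-4}]$.

Let $G$ be the set of $z$ with $u,v\in[T^{-3},1-T^{-3}]$. For $z\in G$, the segment from $z$ to $z+w$ stays in the former region. Hence
$$f_{\theta'}(z)\le e^{\Lambda(|\theta-\theta'|+\|w\|_1)}f_\theta(z+w).$$
Multiply by $h(z+w)$ and integrate over $G$. The complement of $G$ has probability at most $4T^{-3}$. ∎

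### 4.1 Clearing-Price Scouting (CPS)

The algorithm finds an approximate clearing price and posts it until the rarest outcome has been seen often enough. The stopping rule does not need to know $\kappa(\theta)$.

> **Algorithm 2: Clearing-Price Scouting.** *Input:* the family, $M$, $T$. Let $\varepsilon:=T^{-1/3}$.
>
> 1. Starting from $[0,1]$, repeat the following at most $\lceil\log_2(MT)\rceil$ times. Post the midpoint $\lceil2L/\varepsilon^2\rceil$ times and compute the refusal frequencies $\hat u,\hat v$. If $|\hat u-\hat v|\le2\varepsilon$, leave the loop. Otherwise keep the right half if $\hat u>\hat v$, and the left half if not.
> 2. Let $p_0$ be the last price posted. If its frequencies satisfy $\min\{\hat u+\hat v,\,2-\hat u-\hat v\}\le18\varepsilon$, post $p_0$ until the end.
> 3. Otherwise, reset the counts and keep posting $p_0$. Stop after the first number of rounds $n$ at which each of the four outcomes has occurred at least $\Lambda^{10}(T/n)^2$ times.
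> 4. Let $\hat u,\hat v,\widehat D$ be the frequencies of seller, buyer and double refusals in step 3. Choose $\hat\theta\in\Theta$ minimizing $|D_{\hat\theta}(\hat u,\hat v)-\widehat D|$.
> 5. Run MS with input $C_{\hat\theta}$, $M$, $T$ for the remaining rounds.

**Theorem 4.1.** *For every regular family, every true parameter $\theta$, and all marginals with densities at most $M$, CPS has regret*
$$R_T=\widetilde O\big(M^{1/3}T^{2/3}+T^{1-1/\kappa(\theta)}\big).$$

*Proof.* Write $\kappa=\kappa(\theta)$. The concentration events below fail with total probability $O(1/T)$, which contributes $O(1)$ to the regret.

**The clearing price.** Step 1 lasts $O(L^2T^{2/3})$ rounds. By Hoeffding's inequality, we may assume that all its frequencies are within $\varepsilon$ of their means. Every halving then keeps a clearing price in the interval.

Put $u_0:=u(p_0)$ and $v_0:=v(p_0)$. However the loop ends, $|u_0-v_0|\le4\varepsilon$. Define
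$$\delta:=\tfrac12\min\{u_0+v_0,\ 2-u_0-v_0\}.$$
By Lemma 2.1, $\ell(p_0)\le2\delta$. If the algorithm commits to $p_0$ in step 2, then $2\delta\le20\varepsilon$ and we are done. Otherwise $\delta\ge8\varepsilon$.

We may assume that $\delta=(u_0+v_0)/2$. Indeed, the symmetry of the copulas gives $Q_\theta(u,v)=D_\theta(1-v,1-u)$. Step 4 is unchanged if it matches double acceptances in place of double refusals, so the other case is a relabeling of the four outcomes. Thus $u_0,v_0\in[3\delta/4,5\delta/4]$.

Let $\pi_1,\dots,\pi_4$ be the table at $p_0$, and let $\iota$ be its smallest entry. We claim that
$$\iota=\Omega(\delta^\kappa/\Lambda).\tag{5}$$
For double refusals this is (R2). Since $\min_\Theta\kappa>1$, there is a constant $\delta_0>0$ such that $D_\theta(u_0,v_0)\le\delta/4$ whenever $\delta\le\delta_0$. Taking $\delta_0\le1/4$, the other three entries are then at least $\delta/2$. For $\delta>\delta_0$, all entries are bounded below by a constant, because $c_\theta$ is positive and continuous. This proves (5).

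**The cost of step 3.** Let $N_i(n)$ count outcome $i$ in the first $n$ rounds of step 3. By Bernstein's inequality, we may assume that for all $i$ and $n\le T$,
$$|N_i(n)-n\pi_i|\le\sqrt{6n\pi_iL}+2L\le n\pi_i/2+5L.\tag{6}$$

The stopping condition therefore holds once $n^3\ge4\Lambda^{10}T^2/\iota$. Let $\tau\le T$ be the length of step 3. Its regret is at most $2\delta\tau$, and by (5),
$$\delta\tau=\widetilde O\big(\min\{\delta T,\ \delta^{1-\kappa/3}T^{2/3}\}\big)=\widetilde O\big(T^{2/3}+T^{1-1/\kappa}\big).\tag{7}$$
If $\kappa\le3$, the last bound follows from the second term of the minimum. If $\kappa>3$, use the first term for $\delta\le T^{-1/\kappa}$ and the second otherwise.

If the horizon ends during step 3, the proof is complete.

**The accuracy of $\hat\theta$.** At the stopping time, (6) gives $\tau\pi_i\ge N_i(\tau)/2\ge\Lambda^{10}(T/\tau)^2/2$. Applying (6) again, every outcome frequency has relative error at most
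$$\eta:=5\Lambda^{-9/2}\,\tau/T .$$
Since $\tau\ge\Lambda^{10}$, we have $\eta\ge1/T$. We also have $\pi_i\ge1/T$.

The quantities $\hat u$, $1-\hat u$, $\hat v$ and $1-\hat v$ are sums of outcome frequencies, so they too have relative error at most $\eta$. Hence $\hat u,\hat v\in[\delta/2,3\delta/2]$, and their logits are within $3\eta$ of those of $u_0,v_0$.

Apply Lemma 4.1 to indicators of quadrants, in both directions. The additive term is at most $\eta D_\theta(u_0,v_0)$, so
$$D_\theta(\hat u,\hat v)=(1+O(\Lambda\eta))\,D_\theta(u_0,v_0).$$
The same estimate holds for $\widehat D$. By the choice of $\hat\theta$, it then holds for $D_{\hat\theta}(\hat u,\hat v)$.

By (R2), the function $\theta'\mapsto\ln D_{\theta'}(\hat u,\hat v)$ has derivative at most $-\Lambda^{-2}$ throughout $\Theta$. It follows that $|\hat\theta-\theta|=O(\Lambda^3\eta)$. For large $T$, this gives
$$\Lambda\,|\hat\theta-\theta|\le s:=\tau/T\le1 .$$

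**The cost of step 5.** Let $\hat\ell$ be the efficiency loss under the true marginals and the copula $C_{\hat\theta}$. For each $p$, both $\ell(p)$ and $\hat\ell(p)$ are expectations of the same $[0,1]$-valued function of the ranks, namely $(B-S)^+\mathbb I\{\text{no trade at }p\}$. Lemma 4.1 gives
$$\ell\le e^s\hat\ell+4T^{-3},\qquad\hat\ell\le e^s\ell+4T^{-3}.$$

Let $p^\star$ minimize $\ell$, and let $T'$ be the length of step 5. Condition on the earlier steps and apply Theorem 3.1:
$$\mathbb E\sum_{t\text{ in step 5}}\ell(P_t)\le e^s\,T'\hat\ell(p^\star)+O(M^{1/3}T^{2/3}L)\le e^{2s}\,T'\ell(p^\star)+O(M^{1/3}T^{2/3}L).$$

Now $e^{2s}-1\le7s$ and $\ell(p^\star)\le\ell(p_0)\le2\delta$. So the regret of step 5 is at most $14\delta\tau+O(M^{1/3}T^{2/3}L)$, and (7) concludes the proof. ∎

### 4.2 $T^{\max\{2/3,\,1-1/\kappa\}}$ Lower Bound (Known Marginals)

**Theorem 4.2.** *Fix a regular family and $\theta_0\in\Theta$. For every large $T$, there are marginals with densities at most $12$ and a parameter $\theta_1\in\Theta$ with $|\theta_1-\theta_0|\le(\ln T)^{-2}$ such that the following holds. Every strategy, even one that knows the marginals, has regret*
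$$\widetilde\Omega\big(T^{\max\{2/3,\ 1-1/\kappa(\theta_0)\}}\big)$$
*under $\theta_0$ or under $\theta_1$.*

The next lemma turns a difference between two copulas into a disagreement about the best price. It does not need regularity.

**Lemma 4.2.** *Take two copulas, indexed by $i\in\{0,1\}$, and a level $\delta$ with $m_0,m_1>0$. For $v^\star\in[\delta,1]$, put $\sigma_i:=\mathbb P_i[V\ge v^\star\mid U<\delta\le V]$. There is a common choice of $r$ and $b$, and hence of the marginals, for which the two-peak instances are $\Gamma$-opposed with*
$$\Gamma=|\sigma_0-\sigma_1|\,\min\{m_0,m_1\}/24 .$$

*Proof.* Let $b(v)=\frac34+\frac v{12}$ and $b'(v)=b(v)+\frac16\mathbb I\{v\ge v^\star\}$. Passing from $b$ to $b'$ increases $r_i^\star$ by $\sigma_i/12$. So for at least one of the two functions, $|r_0^\star-r_1^\star|\ge|\sigma_0-\sigma_1|/24$. Use that function, take $r=(r_0^\star+r_1^\star)/2$, and apply (3). ∎

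*Proof of Theorem 4.2.* Write $\kappa=\kappa(\theta_0)$ and set
$$(\delta,\Delta):=\begin{cases}\big(T^{-1/\kappa},\ \Lambda^{-2}\big)&\text{if }\kappa>3,\\[2pt] \big((16\Lambda^3)^{-1/(\kappa-1)},\ T^{-1/3}\Lambda^{-2}\big)&\text{if }\kappa\le3.\end{cases}$$
In both cases, for large $T$,
$$T^{-1/3}\le\delta\le\tfrac12,\qquad\delta^{\kappa-1}\le\frac1{16\Lambda^3},\qquad\frac4T\le\Lambda\Delta\le\frac16 .$$

Pick $\theta_1\in\Theta$ at distance $\Delta$ from $\theta_0$, and use the index $i$ for $\theta_i$. By Lemma 4.1, applied in both directions, every event $E$ determined by $(U,V)$ satisfies
$$|\mathbb P_1[E]-\mathbb P_0[E]|\le2\Lambda\Delta\,\mathbb P_0[E]+4T^{-3}.\tag{8}$$

**The optimal prices differ.** By (R2), $D_0(\delta,\delta)\le\Lambda\delta^\kappa\le\delta/(16\Lambda^2)$. So (8) gives
$$|D_0(\delta,v)-D_1(\delta,v)|\le\frac{\delta\Delta}{4\Lambda}\qquad\text{for all }v\le\delta .$$
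In particular, $m_0,m_1\in[\delta/2,\delta]$ and $|m_0-m_1|\le\delta\Delta/(4\Lambda)$.

By (R3), some $v^\star$ has $|D_0(\delta,v^\star)-D_1(\delta,v^\star)|\ge\delta\Delta/\Lambda$. The previous display forces $v^\star>\delta$. Since $m_i\sigma_i=\delta-D_i(\delta,v^\star)$, we obtain
$$|\sigma_0-\sigma_1|\ge\frac{|m_0\sigma_0-m_1\sigma_1|-|m_0-m_1|}{m_0}\ge\frac{3\Delta}{4\Lambda}.$$

Lemma 4.2 yields two instances with the same marginals that are $\Gamma$-opposed for $\Gamma=\delta\Delta/(64\Lambda)$.

**The feedback is uninformative.** Let $\iota(p)$ be the smallest entry of the table at $p$ in instance $0$. We claim that
$$\iota(p)\le\Lambda\delta^\kappa\qquad\text{and}\qquad\iota(p)\le12\,\big(\max g_0-g_0(p)\big).\tag{9}$$

Outside $(r,r+2\gamma)$, one of the agents always accepts, so $\iota(p)=0$. Inside this interval, $u(p),v(p)\le\delta$, which gives the first bound. For the second, use (2). At a low price, a refusal by the buyer alone implies $U\ge\delta$ and no trade. At a high price, a refusal by the seller alone implies $V\ge\delta$ and no trade. This proves (9).

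The entries of the two tables at $p$ all differ by the same amount $d(p)$. Applying (8) to the smallest entry gives $d(p)\le2\Lambda\Delta\,\iota(p)+4T^{-3}$. There are two cases.

- If $\iota(p)<T^{-2}$, the tables are at total variation distance $2d(p)\le12T^{-2}$.
- Otherwise $d(p)\le3\Lambda\Delta\,\iota(p)\le\iota(p)/2$. The Kullback–Leibler divergence of table $0$ from table $1$ is at most their $\chi^2$-divergence, which is at most $8d(p)^2/\iota(p)\le72\Lambda^2\Delta^2\iota(p)$.

Consider an auxiliary environment that answers with table $0$ at prices of the first kind, and with table $1$ at the others. By coupling, the law of its history is within total variation $12/T$ of that of instance $1$. Comparing it with instance $0$ by the chain rule and Pinsker's inequality gives
$$\mathrm{TV}\le\frac{12}T+6\Lambda\Delta\,\Big(\mathbb E_0\sum_{t=1}^T\iota(P_t)\Big)^{1/2}.\tag{10}$$

**Conclusion.** Suppose that $\kappa>3$. The first bound in (9) makes the expectation in (10) at most $\Lambda$. Then $\mathrm{TV}\le12/T+6\Lambda^{-1/2}\le1/2$, and (4) gives
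$$R^0_T+R_T^1\ge\frac{T^{1-1/\kappa}}{128\,\Lambda^3}.$$

Suppose that $\kappa\le3$. If $R_T^0\ge T^{2/3}$, we are done. Otherwise, the second bound in (9) makes the expectation at most $12T^{2/3}$. Then $\mathrm{TV}\le12/T+21/\Lambda\le1/2$, and (4) gives $R_T^0+R_T^1\ge\delta T^{2/3}/(128\Lambda^3)$. In this case $1/\delta$ is polylogarithmic in $T$. ∎

Theorems 4.1 and 4.2, together with Appendix A, give the following.

**Corollary 4.3.** *Fix $M\ge12$ and $-1<\rho_-<\rho_+<1$. If the copula is Gaussian with an unknown correlation in $[\rho_-,\rho_+]$, the minimax regret is*
$$\widetilde\Theta\big(T^{\max\{2/3,\ (1+\rho_+)/2\}}\big).$$

**Remark (bounded joint density).** The Gaussian lower bound persists if the *joint* density must be bounded. In the instances of Lemma 4.2, replace $U$ and $V$ by $\omega(U)$ and $\omega(V)$ wherever they appear linearly, where $\omega(u)=\frac2\pi\arcsin\sqrt u$. The four groups stay in their intervals, and the proof is unchanged.

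With $s=\Phi^{-1}(x)$ and $t=\Phi^{-1}(y)$, we have
$$\sqrt{1-\rho^2}\,c_\rho(x,y)\le e^{(s^2+t^2)/4}\le\big(x(1-x)y(1-y)\big)^{-1/2}=\pi^2\omega'(x)\,\omega'(y).$$
So the joint density of $(S,B)$ is at most $144\pi^2/\sqrt{1-\rho^2}$.

In particular, let $\rho>1/2$. A single-price learner who lacks only the number $\rho$ does polynomially worse than a two-price learner who knows only the density bound [2, 3].

## 5 Affiliated Setting: Linear Lower Bound

Affiliation [16] is the standard qualitative model of positive dependence in auction theory. It cannot replace the parametric assumption.

**Theorem 5.1.** *There are two affiliated distributions, with the same marginals and with bounded joint densities, such that every strategy has regret $\Omega(T)$ under one of them.*

*Proof.* Let $C_0$ have density $c_0(x,y)=1+\frac12(1-2x)(1-2y)$. Then $\partial_x\partial_y\ln c_0=2/c_0^2\ge8/9$.

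Let $w$ be a nonzero smooth function with compact support in $(1/2,1)$, and put
$$C_1(x,y):=C_0(x,y)+\zeta\,x(1-x)\,w(y).$$
For small $\zeta>0$, this is a copula whose density is positive, at most $2$, and log-supermodular.

Take $\delta=1/2$ and $v^\star$ with $w(v^\star)\ne0$. Then $m_0=m_1>0$ and $\sigma_0\ne\sigma_1$. Lemma 4.2 gives two instances that are $\Gamma$-opposed for a constant $\Gamma>0$. Their joint densities are at most $288$.

At every price, either $u(p)=0$ or $v(p)\le1/2$, so the two tables coincide. Hence $\mathrm{TV}=0$, and (4) concludes the proof. ∎

## 6 Conclusions

Independence can be replaced by any known dependence without raising the regret exponent. When the strength of the dependence is unknown, the exponent is determined by how rarely the two agents refuse together.

Three questions remain. We have not optimized the logarithmic factors or the dependence on $M$. Our lower bounds use marginals that depend on the horizon, so rates for fixed marginals may be smaller. Finally, the feedback reveals a copula only along one monotone curve, and it would be interesting to know which families with several parameters remain learnable.

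## A Regularity of the Standard Families

Constants in $\asymp$, $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on the compact interval $\Theta$. All three families are symmetric. Recall that $D_\theta(u,v)=y-C_\theta(x,y)$ with $x=1-u$ and $y=v$, so that $-\partial_\theta D_\theta=\partial_\theta C_\theta$.

### A.1 Gaussian: $\Theta\subset(-1,1)$ and $\kappa(\rho)=2/(1-\rho)$

Let $\varphi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and tail function.

**(R1).** With $s=\Phi^{-1}(x)$ and $t=\Phi^{-1}(y)$,
$$\ln c_\rho=-\tfrac12\ln(1-\rho^2)-\frac{\rho^2(s^2+t^2)-2\rho st}{2(1-\rho^2)}.$$
On $[\delta,1-\delta]^2$ we have $s^2,t^2\le2\ln(1/\delta)$. Also $ds/d\operatorname{logit}x=x(1-x)/\varphi(s)=O(1)$. So all three derivatives are $O(\ln(e/\delta))$.

**(R2).** Now put $s=\bar\Phi^{-1}(u)$, $t=\bar\Phi^{-1}(v)$ and $z=\bar\Phi^{-1}(\delta)\ge0$. Then $D_\rho(u,v)$ is the integral over $[s,\infty)\times[t,\infty)$ of the normal density with correlation $-\rho$,
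$$f_\rho(s,t)=\frac{e^{-q(s,t)}}{2\pi\sqrt{1-\rho^2}},\qquad q(s,t)=\frac{(s+t)^2}{4(1-\rho)}+\frac{(s-t)^2}{4(1+\rho)}.$$

The derivative of a normal quadrant probability in the correlation equals the density at the corner [17]. Thus $-\partial_\rho D_\rho(u,v)=f_\rho(s,t)$.

For $a\ge\bar\Phi^{-1}(3/4)$, we have $\varphi(a)/\bar\Phi(a)\asymp1+|a|$. Hence $s$ and $t$ are within $O(1/(1+z))$ of $z$, and
$$f_\rho(s,t)\asymp e^{-\kappa z^2/2}\asymp\big((1+z)\delta\big)^{\kappa}.$$

For $\alpha,\beta\ge0$, the difference $q(s+\alpha,t+\beta)-q(s,t)$ equals $q(\alpha,\beta)$ plus a linear term. That term lies between $-O(\alpha+\beta)$ and $O((1+z)(\alpha+\beta))$. Integrating over $\alpha,\beta$ gives
$$(1+z)^{-2}\lesssim D_\rho(u,v)/f_\rho(s,t)\lesssim1.$$
Since $z^2\le2\ln(1/\delta)$, this proves (R2).

**(R3).** Given $\rho$, take $v=\bar\Phi(-\rho z)$. For $|\rho'-\rho|\le1/(1+z)$,
$$f_{\rho'}(z,-\rho z)=\frac{\varphi(z)}{\sqrt{1-\rho'^2}}\ \varphi\Big(\frac{(\rho'-\rho)z}{\sqrt{1-\rho'^2}}\Big)\gtrsim\varphi(z)\gtrsim\delta .$$
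This density is positive for every $\rho'$. Integrating in the parameter gives $|D_\rho(\delta,v)-D_{\rho'}(\delta,v)|\gtrsim\delta|\rho-\rho'|/(1+z)$ for all $\rho'\in\Theta$.

### A.2 Clayton: $\Theta\subset(0,\infty)$ and $\kappa(\theta)=\theta+2$

Put $\alpha=x^{-\theta}$, $\beta=y^{-\theta}$ and $W=\alpha+\beta-1$. Then
$$C_\theta=W^{-1/\theta},\qquad c_\theta=(1+\theta)(xy)^{-\theta-1}W^{-2-1/\theta}.$$

**(R1).** We have $W\ge\max\{\alpha,\beta\}$. So on $[\delta,1-\delta]^2$, both $\ln W$ and $\partial_\theta\ln W$ are $O(\ln(e/\delta))$. Moreover $|x\,\partial_x\ln W|\le\theta$, and likewise for $y$. This gives (R1).

For the other two conditions, differentiate in $\theta$:
$$\partial_\theta C_\theta=\frac{C_\theta}{\theta^2W}\big(W\ln W-\alpha\ln\alpha-\beta\ln\beta\big)=\frac{C_\theta}{\theta^2W}\int_0^{\alpha-1}\!\!\int_0^{\beta-1}\frac{dt\,ds}{1+s+t}\ge\frac{C_\theta(\alpha-1)(\beta-1)}{\theta^2W^2}.$$

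**(R2).** Here $\alpha-1\asymp\delta$, $\ \beta-1\asymp\beta\asymp W\asymp\delta^{-\theta}$ and $C_\theta\asymp\delta$. So $\partial_\theta C_\theta\gtrsim\delta^{\theta+2}$. By the mean value theorem,
$$D_\theta=\beta^{-1/\theta}-W^{-1/\theta}\asymp(\alpha-1)\,W^{-1-1/\theta}\asymp\delta^{\theta+2}.$$

**(R3).** At $u=\delta$ and $v=1/2$, we have $\alpha-1\asymp\delta$, while $\beta-1$, $W$ and $C_\theta$ are of order one. So $\partial_\theta C_\theta\gtrsim\delta$ throughout $\Theta$.

### A.3 Gumbel: $\Theta\subset(1,\infty)$ and $\kappa(\theta)=\theta+1$

Put $\alpha=\ln(1/x)$, $\beta=\ln(1/y)$, $W=(\alpha^\theta+\beta^\theta)^{1/\theta}$ and $q=(\alpha/W)^\theta$. Then
$$C_\theta=e^{-W},\qquad c_\theta=\frac{e^{-W}}{xy}\,(\alpha\beta)^{\theta-1}\,W^{1-2\theta}\,(W+\theta-1).$$

Let $H$ be the binary entropy in nats, so that $q(1-q)\le H(q)\le1$. Differentiation gives
$$\partial_\theta\ln W=-H(q)/\theta^2,\qquad\partial_\theta C_\theta=C_\theta\,W\,H(q)/\theta^2 .$$

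**(R1).** On $[\delta,1-\delta]^2$, we have $\alpha,\beta\in[\delta,\ln(1/\delta)]$. Also $|d\ln\alpha/d\operatorname{logit}x|=(1-x)/\alpha\le1$ and $\partial\ln W/\partial\ln\alpha=q\le1$, and likewise for $\beta$. Since $\theta-1$ is bounded away from zero, each factor of $c_\theta$ has logarithmic derivatives $O(\ln(e/\delta))$.

**(R2).** Here $\alpha\asymp\delta$ and $\beta\asymp\ln(e/\delta)$. Since $\beta\le W\le\alpha+\beta$, we have $W\asymp\beta$ and $C_\theta\asymp\delta$. Moreover $q\asymp(\delta/\beta)^\theta$, $\ 1-q\asymp1$ and $W-\beta\asymp\delta^\theta\beta^{1-\theta}$. Therefore
$$\partial_\theta C_\theta\gtrsim\delta^{\theta+1}\beta^{1-\theta},\qquad D_\theta=y\big(1-e^{-(W-\beta)}\big)\asymp\delta^{\theta+1}\beta^{1-\theta}.$$

**(R3).** At $u=\delta$ and $v=1-\delta$, we have $\alpha=\beta\asymp\delta$, $\ q=1/2$ and $C_\theta\asymp1$. So $\partial_\theta C_\theta\asymp\delta$ throughout $\Theta$.
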